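\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\phi=\varphi
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Finiteness of the support cannot be tested:\\ a proof by truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can a growing i.i.d.\ sample of integers reveal whether its law has finite support? Delattre and Rosenbaum, prompted by Tsirelson's equation, showed that it cannot, even when the level of the test is controlled only pointwise. We give a proof of their theorem in a few lines. The law that defeats a given test is described by an explicit formula for its tail, and the only estimate is a union bound. The proof needs no normalization, conditioning or series, and no topology or Baire category.
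\end{abstract}

\section{Introduction}\label{intro}

This note concerns the problem of deciding, from more and more independent observations with law $\mu$ on $\N=\{0,1,\dots\}$, whether $\mu$ has finitely many atoms. Delattre and Rosenbaum \cite{dr} proved that no consistent test does this, whichever answer serves as the null hypothesis. Their motivation was Tsirelson's equation
$$\eta_k=\eta_{k-1}+\xi_k,\qquad k\le 0,$$
on $\T=\R/\Z$, where $\xi_k$ has law $\nu$ and is independent of $(\eta_j)_{j<k}$. Call $\nu$ a \emph{lattice law} if it is carried by a coset of a finite subgroup of $\T$ (Cases 1 and 2 of \cite{dr}). By a result of Yor \cite{y}, uniqueness in law fails exactly for lattice laws, so one would like to recognize them from data.\\

\noindent Two methods are known to give the theorem. The proof in \cite{dr} is a diagonal construction of the masses of a counterexample. The other method, shorter to write, is Baire category. It underlies the negative consequences of the criteria of Dembo and Peres \cite{dp} and Boeken et al.\ \cite{bsgm}. For the rationality of the bias of a coin, the category result is due to Koplowitz, Steif and Nerman \cite{ksn}; see Leshem \cite[Appendix B]{l} for a brief proof. Sutherland \cite{su} applies both methods to conditional independence.\\

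\noindent Our aim is a proof that requires less than either. We prescribe the \emph{tail} of the counterexample:
\begin{equation}\label{idea}
\PP[X\ge k]=\frac{1}{kN_k},\qquad k\ge1,
\end{equation}
where $N_k$ is a sample size at which the test nearly respects its level on the bounded variable $X\wedge(k-1)$. This is not circular, because the law of that variable involves only $N_1,\dots,N_{k-1}$. Formula \eqref{idea} defines the law and is also the error estimate, since it shows that truncation alters a sample of size $N_k$ with probability at most $1/k$.\\

\noindent The closest earlier argument is that of \cite{dr}. From it we keep the alternation between choosing a law and choosing a sample size, the union bound, and the short deductions of Part 2 of the theorem and of its corollary. Such alternations are classical: compare Gold's argument on finite and infinite languages \cite{g}, or Sokal's proof of the uniform boundedness theorem without category \cite{so}. Truncation is also a standard device. What we add is the use of \eqref{idea} together with truncation, which makes the remaining steps unnecessary.\\

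\noindent Section \ref{Setting} fixes the notation. Section \ref{Candidate} compares the three ways of finding a counterexample and is not used afterwards. The results are stated in Section \ref{Results} and proved in Section \ref{Proofs}.

\section{Testing framework}\label{Setting}

Under $\PP_\mu$, with expectation $\E_\mu$, the variables $X_1,X_2,\dots$ are independent with law $\mu$ on $\N$. A \emph{test} consists of an increasing sequence of positive integers $\phi(n)$, $n\ge1$, the sample sizes, and of functions $A_n:\N^{\phi(n)}\to[0,1]$, which give the probability of rejecting the null hypothesis on each sample. Its power function at stage $n$ is
$$\beta_n(\mu)=\E_\mu\bigl[A_n(X_1,\dots,X_{\phi(n)})\bigr].$$
The test has \emph{pointwise level} $\alpha$ if $\limsup_n\beta_n(\mu)\le\alpha$ for each $\mu$ in the null hypothesis. It is \emph{consistent} if $\beta_n(\mu)\to1$ for each $\mu$ in the alternative. This is the setting of \cite{dr}, including randomized tests and arbitrary subsequences of sample sizes.

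\section{Candidate counterexamples}\label{Candidate}

Suppose that a test has pointwise level $\alpha$ on the finitely supported laws. We look for a law $\mu$ with infinite support and $\liminf_n\beta_n(\mu)\le\alpha$.

\subsection{Prescribed masses}

In \cite{dr}, the mass $\mu(k)$ is proportional to $\phi(\psi(k))^{-2}$, for a sequence $\psi$ chosen recursively and subject to the growth condition $\psi(k)>k^2$ for large $k$. The finitely supported approximations are the conditional laws of $\mu$ on initial segments, each with its own normalizing constant. One checks that the masses are summable, conditions the sample to lie in a segment, and bounds the error by comparison with the remainder of $\sum k^{-2}$.

\subsection{Generic law}

The shortest route we know from the existing literature is the following adaptation of the argument in \cite[Appendix B]{l}. The laws on $\N$ form a complete metric space for total variation. A coupling and a union bound show that each $\beta_n$ is Lipschitz, so the sets
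$$G_k=\bigcup_{n\ge k}\{\mu:\beta_n(\mu)<\alpha+1/k\}$$
are open. They contain the finitely supported laws, which are dense by truncation. The sets $H_k=\{\mu:\mu([k,\infty))>0\}$ are open, and they are dense because a small atom can be added at $k$. Baire's theorem, itself proved by a recursion and a passage to the limit, yields a law in all the $G_k$ and $H_k$. This argument also shows that the counterexamples form a residual set, which the theorem does not ask for.

\subsection{Prescribed tail}

Any sequence in $(0,1]$ that decreases to $0$ is the tail of a law with infinite support, and truncation leaves the first terms of the tail unchanged. With \eqref{idea}, there is therefore nothing to normalize, no growth condition, no conditioning and no series to estimate. The three ingredients left are a recursion, a truncation and a union bound. The category proof contains all three, and needs in addition a complete metric, two families of dense open sets and the convergence argument in Baire's theorem.

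\section{Impossibility of testing}\label{Results}

The following is Theorem 1 of \cite{dr}. It excludes a consistent test of pointwise level $\alpha<1$ in either direction.

\begin{theorem}[Delattre and Rosenbaum]\label{thm}
Fix $\alpha\in[0,1)$ and a test with power functions $\beta_n$.
\begin{enumerate}
\item If $\limsup_n\beta_n(\mu)\le\alpha$ whenever $\mu$ has finite support, then some law $\mu_2$ with infinite support satisfies $\liminf_n\beta_n(\mu_2)\le\alpha$.
\item If $\limsup_n\beta_n(\mu)\le\alpha$ whenever $\mu$ has infinite support, and if $\alpha<\alpha'<1$, then some law $\mu_1$ with finite support satisfies $\liminf_n\beta_n(\mu_1)\le\alpha'$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Part 1 works word for word when the $\limsup$ in the assumption is weakened to a $\liminf$.
\end{remark}

\noindent For completeness we include the consequence for Tsirelson's equation, Corollary 1 of \cite{dr}. Let $\PP^*_\nu$ be the law of the solution
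$$\eta_{-m}=U-\zeta_1-\dots-\zeta_m,\qquad m\ge0,$$
where $U$ is uniform on $\T$, the $\zeta_i$ have law $\nu$, and all these variables are independent.

\begin{cor}[Delattre and Rosenbaum]\label{cor}
With $\alpha$ and $\phi$ as above, take measurable sets $B_n\subset\T^{\phi(n)+1}$ and put $b_n(\nu)=\PP^*_\nu[(\eta_0,\dots,\eta_{-\phi(n)})\in B_n]$.
\begin{enumerate}
\item If $\limsup_n b_n(\nu)\le\alpha$ for every lattice law $\nu$, then $\liminf_n b_n(\nu_2)\le\alpha$ for some non-lattice law $\nu_2$.
\item If $\limsup_n b_n(\nu)\le\alpha$ for every non-lattice law $\nu$, and if $\alpha<\alpha'<1$, then $\liminf_n b_n(\nu_1)\le\alpha'$ for some lattice law $\nu_1$.
\end{enumerate}
\end{cor}

\section{Proofs}\label{Proofs}

\subsection{Proof of Theorem \ref{thm}}

\subsubsection{Proof of Part 1}

We choose integers $0=n_0<n_1<n_2<\cdots$ in turn, and write
$$t_j=\frac1{j\,\phi(n_j)},\qquad j\ge1.$$
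These numbers lie in $(0,1]$ and decrease. Given $n_0,\dots,n_{k-1}$, let $\lambda_k$ be the law on $\{0,\dots,k-1\}$ with $\lambda_k([j,\infty))=t_j$ for $1\le j<k$. Its support is finite, so we can choose $n_k>n_{k-1}$ with $\beta_{n_k}(\lambda_k)\le\alpha+1/k$.\\

\noindent Since $t_j\downarrow0$, there is a law $\mu_2$ on $\N$ with $\mu_2([j,\infty))=t_j$ for all $j\ge1$. Since $t_j>0$, its support is infinite. Under $\PP_{\mu_2}$ the variables $X_i\wedge(k-1)$ are i.i.d.\ with law $\lambda_k$, and they equal $X_i$ for all $i\le\phi(n_k)$ outside an event of probability at most $\phi(n_k)\,t_k=1/k$. As $0\le A_{n_k}\le1$, it follows that
$$\beta_{n_k}(\mu_2)\le\beta_{n_k}(\lambda_k)+\frac1k\le\alpha+\frac2k .$$
Hence $\liminf_n\beta_n(\mu_2)\le\alpha$.\qed

\subsubsection{Proof of Part 2}

If there is no such $\mu_1$, then the test $(1-A_n)$ satisfies the assumption of Part 1 with $1-\alpha'$ in place of $\alpha$. Some $\mu_2$ with infinite support then has $\liminf_n(1-\beta_n(\mu_2))\le1-\alpha'$. Thus $\limsup_n\beta_n(\mu_2)\ge\alpha'>\alpha$, contrary to the assumption.\qed

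\subsection{Proof of Corollary \ref{cor}}

We use the reduction of \cite{dr}. The map $f(j)=1/(j+2) \bmod 1$ sends $\N$ injectively into the rational points of $\T$. Finitely many such points generate a finite subgroup, so the image law $\mu\circ f^{-1}$ is a lattice law exactly when $\mu$ has finite support. By Fubini's theorem, the test
$$A_n(x_1,\dots,x_{\phi(n)})=\int_\T\mathbf 1_{B_n}\Bigl(u,\;u-f(x_1),\;\dots,\;u-\sum_{i=1}^{\phi(n)}f(x_i)\Bigr)\,du$$
has power $\beta_n(\mu)=b_n(\mu\circ f^{-1})$. Each part of Theorem \ref{thm}, applied to this test, gives the corresponding part of the corollary.\qed

\end{document}
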